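# Rounds versus Traversed Edges in Parallel Graph Trimming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph trimming repeatedly removes vertices that have no outgoing edges. The AC-6-based algorithm of Guo and Sekerinski reads each adjacency list only up to its first surviving successor, so the number $A(G)$ of entries it reads can be far below the size of $G$. We ask how much of this saving a highly parallel algorithm can keep. Our model counts probes to forward adjacency lists and rounds of probes; other computation is free.

Let $2\le\rho\le n$. We prove that any bounded-error algorithm that makes at most $\rho A(G)$ expected probes on every $n$-vertex graph needs $n/2^{O(\sqrt{\log n\log\rho}+\log^{2/3}n)}$ expected rounds on some graph. Staying within a factor $n^{o(1)}$ of AC-6 therefore forces worst-case depth $n^{1-o(1)}$. Conversely, $O(\rho A(G))$ expected probes and $n/2^{\Omega(\sqrt{\log n\log\rho})}$ rounds suffice, by a randomized algorithm that we do not claim is computationally efficient. For $\log\rho\ge\log^{1/3}n$ the bounds agree up to the constant in the exponent.

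## 1 Introduction

Trimming is a standard preprocessing step for cycle detection and for decomposing a graph into strongly connected components (SCCs). Guo and Sekerinski [8] view it as an arc-consistency problem and compare parallel algorithms modelled on AC-3, AC-4 and AC-6. The main advantage of their AC-6-based algorithm is that it traverses few edges. Each vertex keeps one successor as its support, and looks for another only when that support is removed. This matters for implicit graphs, where each edge has to be computed.

The same rule makes vertices wait for one another, and the wait can extend over a linear number of removals. At the other extreme, one can read the whole graph and trim it by parallel reachability, with nearly linear work and depth $n^{1/2+o(1)}$ [9, 14]. This gives up the saving.

We ask whether the two advantages can be combined: *can a parallel algorithm of small depth traverse, on every graph, about as few edges as AC-6?* The answer is no.

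### 1.1 The Trade-off

Let $A(G)$ be the number of list entries read by AC-6-based trimming. Table 1 summarizes our results. Logarithms are to base 2.

| Expected probes allowed on every $G$ | Optimal worst-case expected number of rounds |
|---|---|
| $O(A(G))$ | between $n/2^{O(\log^{2/3}n)}$ and $n/2^{\Omega(\sqrt{\log n})}$ |
| $\rho A(G)$, with $2^{\log^{1/3}n}\le\rho\le n$ | $n/2^{\Theta(\sqrt{\log n\log\rho})}$ |
| $n^\gamma A(G)$, with fixed $0<\gamma\le1$ | $n^{1-\Theta(\sqrt\gamma)}$ |

*Table 1. Probes against rounds for large $n$, when only forward lists are given and local computation is free.*

The lower bounds are unconditional. They also bound depth in the work-depth model, because a computation of depth $D$ reads its input in at most $D$ rounds.

### 1.2 The New Method

For the lower bound, we hide a linked list among the leaves of a tree, so that guessing ahead wastes a constant factor at each level where it is tried. We then build a graph in which AC-6 reads long adjacency lists only at the leaves of the hidden list.

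For the upper bound, we first assume that the input distribution is known, and read the entries that AC-6 is likely to need. If few vertices have such entries, then every other undecided list is waiting for an unlikely event determined by those few vertices. These events can be confirmed at only a few different times, and few vertices see many of them confirmed. The minimax theorem then removes the assumption.

### 1.3 Contribution

- We prove an almost linear lower bound on the rounds of any algorithm that stays within a factor $n^{o(1)}$ of AC-6. It allows randomization, bounded error and random access to the forward lists (Theorem 1).
- We prove an upper bound in the probe model. It matches the lower bound, up to the constant in the exponent, when $\log\rho\ge\log^{1/3}n$ (Theorem 2).
- We deduce bounds for $P$ workers in the same model. Linear speedup over AC-6 on all graphs is possible for $P=2^{O(\sqrt{\log n})}$. For $P=n^\beta$ with fixed $0<\beta\le 1$, the best guaranteed speedup is $n^{\beta-\Theta(\beta^2)}$ (Theorem 3).

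Section 2 defines the model. Sections 3 and 4 prove the lower bound, and Section 5 proves the upper bound. Section 6 treats a bounded number of workers, Section 7 discusses related work, and Section 8 concludes.

## 2 Preliminaries

Let $G=(V,E)$ be a directed graph on $V=\{1,\dots,n\}$, with self-loops allowed and no parallel edges. Each vertex has an ordered list of successors. A vertex is *live* if it can reach a cycle, and *dead* otherwise. Trimming removes exactly the dead vertices. A vertex is dead if and only if all its successors are dead.

### 2.1 Probes and Rounds

A *probe* $(v,i)$ returns the $i$-th successor of $v$, or $\bot$ if there is none. In each *round*, an algorithm makes a set of probes chosen from the answers of earlier rounds. At the end it outputs the live vertices. We write $Q$ for its number of probes and $R$ for its number of rounds. As in the on-the-fly setting of [8], the transposed graph is not supplied.

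An algorithm has *bounded error* if it is correct with probability at least $2/3$ on every graph. It is *in-order* if, after each round, the probed positions of each list form a prefix.

### 2.2 The Cost of AC-6-Based Trimming

**Definition 1.** For a live vertex $v$, let $a(v)$ be the position of its first live successor. For a dead vertex, let $a(v)$ be its out-degree plus one. Put $A(G)=\sum_v a(v)$.

Thus $n\le A(G)\le n+|E|$. The following observation explains the choice of benchmark. Optimality statements of this kind are familiar for arc consistency [3].

**Proposition 1.** *AC-6-based trimming, with a saved position in each list as in [8], makes exactly $A(G)$ probes. Every always-correct in-order algorithm makes at least $A(G)$ probes on $G$.*

*Proof.* AC-6 moves past an entry only if that entry is dead, and it ends with a live support for every live vertex. This gives the first claim.

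Suppose an in-order algorithm probes fewer than $a(v)$ positions of $v$. All the entries it has seen there are dead vertices. If $v$ is live, deleting the rest of its list makes it dead. If $v$ is dead, replacing the rest by a self-loop makes it live. The algorithm notices neither change. ∎

### 2.3 Searching for a Uniform Position

**Lemma 1.** *Let $I$ be uniform in $\{1,\dots,H\}$. Take a sequence of distinct guesses, independent of $I$, and try them in order until one equals $I$ or the sequence ends. If $N$ guesses are tried, then $\Pr[\text{success}]\le 2\,\mathbb E[N]/(H+1)$.*

*Proof.* Fix the sequence, and let $q\le H$ be its length. The success probability is $q/H$, and
$$\mathbb E[N]=\sum_{i=0}^{q-1}\Big(1-\frac iH\Big)\ge \frac{q(H+1)}{2H}. \qquad∎$$

## 3 A Recursively Hidden List

### 3.1 The Construction

Fix integers $w\ge2$ and $k\ge0$, and put $H=2w-1$. Take a complete tree of height $k$ in which each inner node $g$ has $2H$ children $g[i,e]$, for $1\le i\le H$ and $e\in\{0,1\}$. The two children with index $i$ form *phase* $i$ of $g$.

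Each inner node $g$ independently draws uniform bits $x_1,\dots,x_{H-1}$ and a uniform index $I\in\{1,\dots,H\}$. Put $t_1=0$ and $t_{i+1}=t_i\oplus x_i$. The $H$ children $g[i,t_i]$ are *on track*. Define
$$\mathit{first}(g)=\mathit{first}(g[1,0]),\qquad \mathit{last}(g)=\mathit{last}(g[I,t_I]),$$
with $\mathit{first}(y)=\mathit{last}(y)=y$ for a leaf $y$.

For a leaf $y$, let $\mathit{top}(y)$ be the highest node $c$ with $\mathit{last}(c)=y$. Define $\mathit{next}(y)$ as follows.

- If $\mathit{top}(y)$ is the root, then $\mathit{next}(y)=\mathrm{END}$.
- If $\mathit{top}(y)=g[i,e]$ with $i<H$, then $\mathit{next}(y)=\mathit{first}(g[i+1,e\oplus x_i])$, where $x_i$ is the bit of $g$.
- If $\mathit{top}(y)=g[H,e]$, then $\mathit{next}(y)=\mathrm{NIL}$.

By induction on height, following *next* from $\mathit{first}(g)$ passes through $g[1,t_1],\dots,g[I,t_I]$ in order, enters each at its first leaf, and arrives at $\mathit{last}(g)$. For the root we call this walk the *hidden list*, and denote its last leaf by $y^*$. A node is *visited* if its subtree meets the hidden list. Since $\mathbb E[I]=w$, the hidden list has expected length $w^k$.

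### 3.2 The Search Game

A *searcher* opens leaves one at a time, never the same leaf twice, and may give up at any point. Opening $y$ reveals $\mathit{top}(y)$ and $\mathit{next}(y)$. The searcher wins, and the game ends, when $y^*$ is opened.

A node $c$ is *finished* once $\mathit{last}(c)$ has been opened. A phase is *touched* once one of its two children is finished. The *front* of an unfinished inner node is the on-track child in its first untouched phase, if there is such a phase. Finished nodes have no front.

The searcher knows which nodes are finished. It also knows all fronts, since each touched phase $i<H$ of an unfinished node has revealed $x_i$.

Let $b(y)$ count the non-root nodes on the path from the root to $y$ that are not the front of their parent, just before $y$ is opened. It measures the number of levels at which the searcher guesses ahead. The next lemma shows that guessing does not help, even at a discount for each such level.

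**Lemma 2.** *Let $\xi=8/9$. Every searcher satisfies*
$$\Pr[\text{win}]\le w^{-k}\,\mathbb E\Big[\sum_{y\text{ opened}}\xi^{\,b(y)}\Big].$$

*Proof.* We use induction on $k$. The case $k=0$ is immediate. Let $k\ge1$. By averaging, we may assume that the searcher is deterministic. In this proof, children, phases, the front, $x$ and $I$ are those of the root.

Give an opening below a child $c$ the *weight* $w^{-(k-1)}\xi^{b'}$, where $b'$ is the value of $b$ computed within the subtree of $c$.

We classify openings as they occur. Let $u$ be the current number of untouched phases, and $Z$ the number of children finished so far by speculative openings, defined next. An opening below $c$ is *early* if, just before it, $Z<u$ and the phase of $c$ is untouched. An early opening is *regular* if $c$ is the front, and *speculative* otherwise. All other openings are *late*.

The difference $Z-u$ never decreases, and a front remains the front until its phase is touched. Hence, below each child, the speculative openings come first, then the regular ones, then the late ones.

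Let $W_r,W_s,W_l$ be the total weights of the regular, speculative and late openings. Let $W_s^*$ be the part of $W_s$ spent below on-track children. Let $N$ be the number of on-track children that get finished, and $N_e$ the number of these finished by early openings.

*Step 1: $\Pr[\text{win}]\le\mathbb E[N]/w$.* Fix all random choices except $I$. Run the searcher with the answers it would receive if no opening finished the root, stopping if all on-track children become finished. The phases in which on-track children are finished form a sequence of distinct guesses, independent of $I$. The true run follows this run until $I$ is guessed. Lemma 1 applies.

*Step 2: the induction hypothesis.* Take a child $c$ and fix all random choices outside its subtree, including $x$ and $I$. This fixes whether $c$ is on track. The openings below $c$, until $c$ is finished, form a searcher for the game of height $k-1$. We may also make that searcher give up before its first late opening, or before its first non-speculative opening.

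Apply the induction hypothesis to these three searchers. Sum the first two bounds over on-track children and the third over all children, and then average. With $Z$ denoting its final value, we get
$$\mathbb E[N]\le\mathbb E[W_r+W_s^*+W_l],\qquad \mathbb E[N_e]\le\mathbb E[W_r+W_s^*],\qquad \mathbb E[Z]\le\mathbb E[W_s].\tag{1}$$

*Step 3: $N-N_e\le2Z$.* Suppose the on-track child of a phase is finished by a late opening. That phase was not first touched by a regular opening. At most $Z$ phases are first touched by speculative openings. A phase first touched by a late opening was still untouched when the condition $Z<u$ first failed, and at that time at most $Z$ phases were untouched. This proves the claim. Together with (1), it gives
$$\mathbb E[N]\le\mathbb E[W_r+W_s^*+2W_s].\tag{2}$$

*Step 4: $\mathbb E[W_s^*]\le\frac23\mathbb E[W_s]$.* Fix the choices inside all children, and condition on the history just before a speculative opening below $c$. This determines the weight of the opening. It suffices to show that $c$ is on track with conditional probability at most $2/3$.

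Call $x$ *consistent* if it agrees with the bits revealed by the touched phases. A pair $(x,I)$ produces the history exactly when $x$ is consistent and the on-track child of phase $I$ is unfinished. So the conditional probability of a consistent $x$ is proportional to the number $f(x)$ of unfinished children that are on track under $x$.

Since $Z<u$, every touched phase was first touched by an early opening. If that opening was regular, it finished a child that is on track under every consistent $x$. With the current values of $u$ and $Z$, therefore,
$$u\le f(x)\le u+Z<2u.$$

If $c$ lies in the first untouched phase, then it is off track, because it is not the front. Otherwise some earlier phase $i$ is untouched. Flipping $x_i$ pairs the consistent vectors that put $c$ on track with those that do not. The probabilities in each pair differ by a factor of at most 2, which gives the bound $2/3$.

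*Step 5: combining the bounds.* Add $8/9$ of the first inequality in (1) to $1/9$ of (2), and use Step 4:
$$\mathbb E[N]\le\mathbb E\big[W_r+W_s^*+\tfrac29W_s+\tfrac89W_l\big]\le\mathbb E[W_r+\xi W_s+\xi W_l].$$
A regular opening has $b=b'$, and every opening has $b\le b'+1$. So the right side is at most $w^{-(k-1)}\mathbb E[\sum_y\xi^{b(y)}]$. Step 1 completes the proof. ∎

**Lemma 3.** *Suppose a searcher opens $M$ leaves in $R$ rounds. For every integer $d\ge0$,*
$$w^k\Pr[\text{win}]\le 2^k(4w)^d\,\mathbb E[R]+\xi^d\,\mathbb E[M].$$

*Proof.* Address each leaf by the sequence of pairs $(i,e)$ leading to it from the root. Perform the openings of each round one at a time, in decreasing lexicographic order.

When a leaf below $g[i,e]$ is opened, nothing below an earlier phase of $g$ has yet been opened in this round. So if $g[i,e]$ is the front at that moment, it was already the front when the round began.

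Hence a leaf opened with $b(y)\le d$ deviates at no more than $d$ levels from the fronts at the start of the round. There are at most $2^k$ choices for these levels, and fewer than $4w$ children to choose from at each. So each round has at most $2^k(4w)^d$ such openings. Every other opening contributes at most $\xi^d$ to the sum in Lemma 2. ∎

## 4 The Lower Bound for Graph Trimming

### 4.1 The Hard Graphs

We now make the work of AC-6 follow the hidden list. Each node gets a *selector* vertex that is dead only if the node is visited. The selector obtains its status from a chain of *carrier* vertices running along the list.

Let $k\ge1$ and $\Lambda=4^k$. The *targets* of a leaf $y$ are END and all nodes $g[i,e]$ such that $y$ lies below a phase of $g$ earlier than $i$. A leaf has at most $2Hk+1\le4wk$ targets. Put $\mathit{first}(\mathrm{END})=\mathrm{END}$. The graph has the following vertices and lists.

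- There are sinks $z_0,\dots,z_\Lambda$, and a vertex $o$ with a self-loop.
- Each node $c$ has a selector $\sigma(c)$. The selector of the root is a sink. The only successor of $\sigma(g[1,0])$ is $\sigma(g)$, and that of $\sigma(g[1,1])$ is $o$. For $c=g[i,e]$ with $i\ge2$, the successors of $\sigma(c)$ are $\sigma(g)$ and the carrier $\langle\mathit{first}(g),c\rangle$.
- Each leaf $y$ has a carrier $\langle y,c\rangle$ for each of its targets $c$. Its list is $\sigma(y),z_1,\dots,z_\Lambda$, except that one entry $z_J$ is replaced by its *link*. The index $J\in\{1,\dots,\Lambda\}$ is uniform and independent for each carrier.

The link of $\langle y,c\rangle$ is
$$\begin{cases} z_0&\text{if }\mathit{next}(y)=\mathit{first}(c),\\ \langle\mathit{next}(y),c\rangle&\text{if this is a carrier},\\ o&\text{otherwise.}\end{cases}$$

There are at most $(4wk+4)(4w)^k\le2k(4w)^{k+1}$ vertices. For $n\ge2k(4w)^{k+1}$, we add isolated vertices to obtain exactly $n$.

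**Correctness.** The reduction needs two facts about these graphs.

**Lemma 4.** *If a node $c$ is not visited, then $\sigma(c)$ is live. The carrier $\langle y^*,\mathrm{END}\rangle$ is dead.*

*Proof.* We prove the first claim from the root downward. Let $c=g[i,e]$ be unvisited. If $c=g[1,1]$, its selector points to $o$. Otherwise it points to $\sigma(g)$, which is live if $g$ is unvisited. In the remaining case $g$ is visited and $i\ge2$. The links from $\langle\mathit{first}(g),c\rangle$ then follow the hidden list. They never reach $z_0$, because $\mathit{first}(c)$ is not on the list. So they end at $o$.

For the second claim, let $D$ consist of

- the sinks $z_j$,
- the selectors of visited nodes, and
- the carriers $\langle y,c\rangle$ with $y$ visited and with $c$ visited or equal to END.

The list visits phases in order and enters each visited node at its first leaf. Hence $D$ is closed under taking successors.

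Rank $\sigma(c)$ and $\langle y,c\rangle$ in $D$ by the position of $\mathit{first}(c)$ on the hidden list, placing END last. No edge between ranked vertices increases the rank, and each edge from a carrier to a selector decreases it. A cycle in $D$ would therefore consist only of selectors or only of carriers. But edges between selectors move up the tree, and edges between carriers move forward on the list. So $D$ has no cycle, and all its vertices are dead. ∎

**Complexities.** A carrier at an unvisited leaf has a live first successor, so it has $a=1$. Other carriers have $a\le\Lambda+2$, and all remaining vertices have $a\le3$. Therefore
$$\mathbb E[A(G)]\le3n+\Lambda\cdot4wk\cdot w^k=3n+k(4w)^{k+1}\le4n.\tag{3}$$

### 4.2 The Number of Rounds

**Theorem 1 (Lower Bound).** *There is a constant $C$ with the following property. For all sufficiently large $n$ and all $2\le\rho\le n$, there is a distribution on $n$-vertex graphs with $\mathbb E[A(G)]\le4n$ on which every bounded-error algorithm with $\mathbb E[Q]\le4\rho n$ has*
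$$\mathbb E[R]\ge n\cdot2^{-C(\sqrt{\log n\log\rho}+\log^{2/3}n)}.$$
*In particular, this applies to every bounded-error algorithm that makes at most $\rho A(G)$ expected probes on each $G$.*

*Proof.* Put $L=\log n$, $r=\log\rho$, $h=\lceil\min(L^{1/3},\sqrt{L/r})\rceil$ and $w=2^h$. Let $k$ be the largest integer with $2k(4w)^{k+1}\le n$. For large $n$ we have $k\ge1$, and maximality gives
$$n<64kw^2(4w)^k.\tag{4}$$
We use the distribution of Section 4.1, which satisfies (3).

On each graph $G$ in its support, the algorithm probes the link of $\langle y^*,\mathrm{END}\rangle$ with probability at least $1/3$. Indeed, replacing this link by $o$ changes the correct output, by Lemma 4. Whenever the link is not probed, the same coin tosses give the same output on both graphs, and that output is wrong on one of them. The two error probabilities sum to at most $2/3$.

A searcher can simulate the algorithm. It draws the indices $J$ itself, and then knows every entry other than the links. When a round probes the link of $\langle y,c\rangle$, the searcher opens $y$, unless it has already done so. It wins with probability at least $1/3$, within at most $R$ rounds.

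The number $M$ of opened leaves is at most the number of links that the algorithm probes. Consider one carrier, and fix all randomness except its index $J$. Until its link is hit, the positions probed in its list follow a sequence independent of $J$. By Lemma 1, the probability of a hit is at most $2/\Lambda$ times the expected number of probes to that list. Summing over carriers and using (4),
$$\mathbb E[M]\le\frac{2\,\mathbb E[Q]}{4^k}\le512\rho kw^2\cdot w^k.$$

Take $d=6\lceil\log(3072\rho kw^2)\rceil$. Since $\xi^6<1/2$, we have $\xi^d\,\mathbb E[M]\le w^k/6$. Lemma 3 and (4) give
$$\mathbb E[R]\ge\frac{w^k}{6\cdot2^k(4w)^d}\ge\frac{n}{384\,kw^2\,8^k(4w)^d}.$$

The logarithm of the last denominator is $O(k+h(r+h+\log L))$. Finally,
$$k\le L/h\le L^{2/3}+\sqrt{Lr},\qquad hr\le2\sqrt{Lr},\qquad h(h+\log L)=O(L^{2/3}).\qquad∎$$

The out-degree of each vertex is the same in all graphs used in the proof. So the bound also holds when out-degrees are known, as in the compressed sparse row format. For $\rho=n^{o(1)}$, the maximum out-degree $4^k+1$ is $n^{o(1)}$, so the hard graphs are almost sparse.

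## 5 Speculative AC-6-Based Graph Trimming

### 5.1 The Algorithm for a Known Distribution

Divide the positions of each list into *blocks* $[2^j,2^{j+1})$, for $j\ge0$, to be read in order. At most $\ell=\lfloor\log(n+1)\rfloor+1$ blocks are required to reach $\bot$. A block of $v$ is *needed* if its first position is at most $a(v)$. The needed blocks have total size less than $2A(G)$.

The edges read so far form the *known graph*. In this section, reachability refers to that graph. A vertex is

- *complete* if $\bot$ has been read in its list;
- *open* if it is incomplete and reaches no cycle;
- *known dead* if it reaches no cycle and all vertices it reaches, including itself, are complete.

A vertex that ceases to be open never becomes open again.

Suppose $G$ is drawn from a known distribution. For an open vertex $v$, let $p(v)$ be the probability, given all answers so far, that all its known successors are dead. This is the probability that its next block is needed. Let
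$$S=\{v\text{ open}:p(v)\ge1/\rho\}.$$
This set is recomputed after each round.

**Lemma 5.** *Let $v\notin S$ be open, and let $T$ be the set of vertices in $S$ that $v$ reaches. Given the answers so far, the probability that all of $T$ is dead is less than $1/\rho$. In particular, $T$ is nonempty.*

*Proof.* The part of the known graph reachable from $v$ is acyclic. Among its open vertices outside $S$, choose one, $u$, that reaches no other. Every vertex reachable from $u$ by a nonempty path is complete or belongs to $T$. If all of $T$ is dead, then all these vertices are dead, by induction in reverse topological order. In particular, all known successors of $u$ are dead. That event has probability $p(u)<1/\rho$. ∎

Algorithm 1 has an integer parameter $k\ge1$ and a real parameter $w\ge2$. A vertex *sleeps* until the unlikely event of Lemma 5 is confirmed. Some vertices are instead *released*, after which they may be handled one at a time. The *level* of a call `Check(X, j)` is $j$. Line 8 reads from all vertices of $S$, whether or not they are asleep.

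**Algorithm 1: Speculative AC-6-based graph trimming**

```
 1  Check(V, 0)
 2  while some vertex is open do
 3     if an earlier call, of level j, has a sleeper v
             with all of T(v) known dead then
 4        wake the set X of all such sleepers of that call; Check(X, j+1)
 5     else
 6        read the next block of one open vertex
             that reaches no other open vertex             // one round
 7  output the vertices that reach a cycle

    procedure Check(X, j)
 8     while |S| > w do
          read the next block of every vertex in S         // one round
 9     for each open v in X do
10        if j = k or v is in S then release v
11        else T(v) := the vertices of S that v reaches;
               make v a sleeper of this call
```

If the answers ever have probability zero under the distribution, the algorithm reads all remaining blocks and trims the graph directly.

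**Correctness.** Each iteration reads a block or wakes a vertex, and no vertex wakes more than $k$ times. So the algorithm terminates. When no vertex is open, each vertex either reaches a known cycle or is known dead. The output is therefore correct on every graph.

**Complexities.**

**Lemma 6.** *On the given distribution, Algorithm 1 satisfies*
$$\mathbb E[Q]\le2\rho\,\mathbb E[A(G)],\qquad \mathbb E[R]\le\ell\,\big(n/w+2w^k+n/\rho^k\big).$$

*Proof.* A vertex $v$ chosen in line 6 reaches, apart from itself, only known dead vertices. Hence $p(v)=1$. So every block, at the time it is read, is needed with conditional probability at least $1/\rho$. For each block this gives $\Pr[\text{read}]\le\rho\Pr[\text{needed}]$. Multiplying by the block sizes and summing proves the first bound.

Each round in line 8 reads more than $w$ blocks, so there are at most $\ell n/w$ such rounds.

At line 3, every open vertex is asleep or released. The vertex $v$ chosen in line 6 cannot be asleep, since all of $T(v)$ would be known dead and line 4 would run instead. So line 6 runs at most $\ell$ times per released vertex. It remains to count these vertices.

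Consider a call of level $j<k$, and its set $S$ on reaching line 9. This set has at most $w$ vertices, none of them known dead. Line 4 wakes all eligible sleepers of the call together. Each wake-up from this call therefore requires a further member of that set to have become known dead. So the call gives rise to at most $w$ calls of level $j+1$.

It follows that there are at most $w^j$ calls of level $j$. Each call of level below $k$ releases at most $w$ vertices. Together they release at most $w+\dots+w^k\le2w^k$.

A vertex released at level $k$ has been woken $k$ times. Each time it falls asleep, Lemma 5 bounds by $1/\rho$ the conditional probability that it ever wakes. So the expected number of vertices released at level $k$ is at most $n/\rho^k$. ∎

### 5.2 The Algorithm for Arbitrary Graphs

**Theorem 2 (Upper Bound).** *For $2\le\rho\le n$, there is an always-correct randomized in-order algorithm, with unrestricted local computation, that on every $n$-vertex graph makes $O(\rho A(G))$ expected probes and uses $O\big(n\cdot2^{-\frac14\sqrt{\log n\log\rho}}\big)$ rounds.*

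*Proof.* We may assume $n\ge512$, since smaller graphs can be read in full. Put $L=\log n$, $r=\log\rho$ and $s=\sqrt{Lr}$. Choose
$$k=\lceil\sqrt{L/r}\,\rceil,\qquad w=n^{1/(k+1)}.$$
Then $w\ge2^{s/3}\ge2$, $w^k=n/w$ and $\rho^k\ge2^s$. So the round bound in Lemma 6 is at most $R_0=4\ell n2^{-s/3}$.

Fix $B\ge n$ and consider the following zero-sum game. One player chooses an $n$-vertex graph with $A(G)\le B$. The other chooses an always-correct deterministic algorithm that reads the first $\ell$ blocks of each list, or some of them, in order, without repeated probes or empty rounds. Both strategy sets are finite. The algorithm pays
$$\frac{Q}{2\rho B}+\frac{R}{R_0}.$$

By Lemma 6, every distribution on graphs admits a reply with expected payment at most 2. By the minimax theorem, some randomized algorithm has expected payment at most 2 on every graph with $A(G)\le B$.

Abort that algorithm before any round that would make $Q>16\rho B$ or $R>8R_0$. If $A(G)\le B$, Markov's inequality bounds the probability of aborting by $1/4$. On every graph, the output is correct whenever the algorithm does not abort.

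Run independent attempts with $B=n,2n,4n,\dots$ until one finishes. Once $B\ge n(n+1)$, read the whole graph instead. Let $B_0<2A(G)$ be the first value that is at least $A(G)$. The expected number of probes is at most
$$16\rho B_0+\sum_{i\ge0}4^{-i}\cdot16\rho\,2^iB_0=O(\rho A(G)).$$
There are $O(L)$ attempts, so $R=O(nL^22^{-s/3})$. Since $s\ge\sqrt L$, this is $O(n2^{-s/4})$. ∎

Theorems 1 and 2 give Table 1. For its last two rows, apply Theorem 2 with $\rho$ divided by a suitable constant.

## 6 Speedup with a Bounded Number of Workers

With $P$ workers, a *step* is a round of at most $P$ probes. Say that an algorithm has *overhead* $\rho$ if it takes at most $\rho A(G)/P$ expected steps on every $n$-vertex graph. Its guaranteed speedup over sequential AC-6 is then $P/\rho$.

**Theorem 3 (Speedup).** *There are constants $c,C'>0$ such that the following hold in the probe model, for all sufficiently large $n$ and $1\le P\le n$.*

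1. *Some always-correct randomized algorithm has overhead $O\big(2^{16\log^2P/\log n}\big)$.*
2. *If $\log P\ge C'\log^{2/3}n$, every bounded-error algorithm has overhead at least $2^{c\log^2P/\log n}$.*

*Proof.* Write $L=\log n$. For the first claim, take $\rho=2^{1+16\log^2P/L}$. If $\rho>n$, read the whole graph. Otherwise Theorem 2 gives $R=O(n/P)$. Splitting rounds into steps takes at most $Q/P+R$ steps. Since $A(G)\ge n$, the expectation is $O(\rho A(G)/P)$.

For the second claim, let the overhead be $\rho$. We will have $c\le1$, so we may assume $\rho\le n$. Put $r=\log\max(\rho,2)$, and use the distribution of Theorem 1 with parameter $2^r$. On it the algorithm takes at most $4\cdot2^rn/P$ expected steps, and hence makes at most $4\cdot2^rn$ expected probes. Theorem 1 gives
$$\log P\le2+r+C\big(\sqrt{Lr}+L^{2/3}\big)\le(C+3)\big(\sqrt{Lr}+L^{2/3}\big).$$
With $C'=2(C+3)$ and $c=1/C'^2$, we obtain $r\ge c\log^2P/L\ge L^{1/3}>1$. Thus $r=\log\rho$, and the claim follows. ∎

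## 7 Related Work

### 7.1 Trimming and Parallel Reachability

The AC-6-based algorithm, and its evaluation by traversed edges per worker, are due to Guo and Sekerinski [8]. Live vertices can also be found by an SCC decomposition followed by one reachability computation, and Schudy [14] reduces SCC decomposition to reachability.

Fineman [7] obtained nearly linear work and sublinear depth for reachability. Jambulapati, Liu and Sidford [9] improved the depth to $n^{1/2+o(1)}$. Recent work goes further on non-sparse graphs [1], and studies polylogarithmic depth with more work [11]. These algorithms may read every edge. Theorem 1 shows that, given only forward lists, no algorithm can combine depth $n^{1-\varepsilon}$ with work $n^{o(1)}A(G)$ on all graphs, for any fixed $\varepsilon>0$.

### 7.2 Queries, Rounds and Speculation

The closest analogue of our question is the work of Karp and Zhang [10], who obtain linear speedup over left-to-right evaluation on every instance of a uniform AND/OR tree. Erlebach, Hoffmann and de Lima [6] compare rounds of parallel queries with the optimum for each instance, for sorting and selection under uncertainty. Canonne and Gur [4] prove an adaptivity hierarchy for property testing. Lower bounds for testing directed acyclicity, such as [5], count total queries on bounded-degree graphs, where reading everything already costs $O(A(G))$.

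Our proofs use several established ideas. Pointer chasing is the classical source of round lower bounds [12, 13]. Comparing expected cost with success probability in an induction, as Lemma 2 does, is in the spirit of the linearised complexity of Ben-David, Blais, Göös and Maystre [2]. Choosing speculative work by its probability of being needed appears in Uht and Sindagi [15]. The passage from distributions to randomized algorithms follows Yao [16].

## 8 Conclusions

We have studied how much parallelism is compatible with the edge savings of AC-6-based trimming, when only forward lists are available.

- Keeping within a subpolynomial factor of AC-6 on every graph forces almost linear depth on some graphs.
- In the probe model, a factor $\rho$ in traversed edges saves a factor $2^{\Theta(\sqrt{\log n\log\rho})}$ over $n$ rounds, for $2^{\log^{1/3}n}\le\rho\le n$.
- With $n^\beta$ workers, for fixed $0<\beta\le1$, linear speedup over AC-6 cannot be guaranteed.

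Two questions remain open. For a constant factor in probes, the logarithm of the best saving lies between $\Omega(\sqrt{\log n})$ and $O(\log^{2/3}n)$, and we have not determined it. We also do not know whether the bounds of Theorem 2 can be achieved with polynomial local computation.
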